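# Complete Causal Identification under Continuous Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Known symmetries of a causal mechanism can narrow the bounds on a confounded effect. This paper determines exactly when they identify it. We allow any acyclic graph with hidden confounders, any interventional distribution as the target, and a separate invariance or equivariance for each mechanism. Variables take values in vector spaces and compact connected Lie groups, which covers translations, rescalings and relative rotations. We give a polynomial-time identification algorithm and prove it sound and complete. It consults only the Lie algebras of the symmetries, and it reduces to the classical ID algorithm when no symmetry is known. Whenever an invariant causal function is identified, an explicit data augmentation recovers it. When it is not identified, commutative groups leave the bounds vacuous under a mild regularity condition. In contrast, three-dimensional rotations can make them exponentially narrow, however strong the confounding.

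## 1 Introduction

A causal graph records which variables a mechanism ignores. Often we also know which *transformations* it ignores. Demand may be unaffected by a common rescaling of prices and income, and a robot joint may respond only to the relative orientations of other links.

Akbar et al. (2026) brought such knowledge into partial identification. For two sensitivity models with additive noise, they showed that a symmetry can tighten causal bounds, whether imposed as a constraint or through data augmentation (DA). Their bounds require a budget on the strength of confounding. They leave equivariance, general queries and robustness in other models as future work.

This raises a more basic question: what do symmetries determine when there is no budget? For graphs alone, the answer is the ID algorithm (Tian & Pearl, 2002) and its completeness theorem (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). We prove the corresponding theorem for graphs with continuous symmetries.

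**Contributions.** Theorem 1 gives a necessary and sufficient condition for identification when every mechanism has its own symmetry group, commutative or not (§3). Every identifiable effect is obtained by alternately reweighting and averaging over a subgroup. We then study the causal function of an invariant outcome (§4). If it is identified, some augmentation law removes all confounding bias, and an $\varepsilon$-violation of the symmetry costs at most $\varepsilon$ (Theorem 2). If it is not, the bounds depend on more than the criterion of Theorem 1. One family of models has vacuous bounds over $SO(2)$ and exponentially narrow bounds over $SO(3)$ (Proposition 1 and Theorem 3). All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Causal models with hidden confounders

The observed variables are indexed in causal order by $V=\{1,\dots,n\}$. Variable $V_i$ takes values in a nontrivial group $\Gamma_i=E_i\times K_i$. Here $E_i$ is a finite-dimensional real vector space and $K_i$ is a compact connected Lie group. Either factor may be trivial. We integrate with Lebesgue measure on $E_i$ and normalized Haar measure on $K_i$. Write $\Gamma=\prod_i\Gamma_i=E\times K$, and regard each $\Gamma_i$ as a subgroup of $\Gamma$.

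There are finitely many independent latent variables, collectively $U$, with arbitrary state spaces and laws. Each feeds a known set of nodes. Two nodes are *adjacent* if some latent feeds both, and *connected* refers to this adjacency. The *districts* of $W\subseteq V$ are its connected components.

The *mechanism* $k_i(v,u)\ge0$ is the conditional density of $V_i$ given the earlier variables and the latents. It is bounded, measurable and continuous in $v$. It uses only latents that feed $i$, and it integrates to one in $v_i$. Define

$$Q[W](v)=\mathbb E\prod_{i\in W}k_i(v,U).$$

The observed density is $p=Q[V]$. We assume $p>0$ everywhere, so every $Q[W]$ is positive and continuous. For disjoint $X,Y\subseteq V$, the causal effect is

$$p(y\mid\operatorname{do}(x))=\int Q[V\setminus X](v)\,dv_{V\setminus(X\cup Y)},\qquad v_X=x,\ v_Y=y.\tag{1}$$

### 2.2 Known symmetries of mechanisms

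A subgroup $G\subseteq\Gamma$ is *split* if $G=G^E\times G^K$, with $G^E$ a linear subspace of $E$ and $G^K$ a closed subgroup of $K$.

**Assumption 1 (symmetric mechanisms).** For each $i$ there is a known split subgroup $L_i$, containing $\Gamma_j$ for all $j>i$ and satisfying $L_i\cap\Gamma_i=\{1\}$, such that

$$k_i(\tau v,u)=k_i(v,u)\qquad\text{for all }\tau\in L_i\text{ and all }v,u.$$

This expresses several kinds of knowledge.

- *A missing arrow* $j\not\to i$ is the symmetry $\Gamma_j\subseteq L_i$. The groups therefore encode the directed graph too.
- *Invariance* under a rescaling of positive inputs becomes invariance under a translation after taking logarithms.
- *Equivariance* is a symmetry that also moves the output. For example, $V_2=V_1+f(U,\text{noise})$ means that $k_2$ is invariant under a common shift of $v_1$ and $v_2$.
- *Dependence on a relative orientation* $v_j^{-1}v_l$ is invariance under a common rotation of $v_j$ and $v_l$.

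Different mechanisms may have unrelated groups. In general, no single change of coordinates turns all the symmetries into missing arrows.

A *model* is a choice of latent laws and mechanisms satisfying these conditions. The effect (1) is *identifiable at $x$* if any two models with the same $p$ give the same law of $V_Y$ under $\operatorname{do}(x)$.

Write $L_W=\bigcap_{j\in W}L_j$, with $L_\varnothing=\Gamma$. The Lie algebras of $\Gamma_i$ and $L_i$ are $\mathfrak g_i$ and $\mathfrak l_i$.

## 3 A Complete Identification Algorithm

**Removing a mechanism.** The ID algorithm integrates out a variable when no remaining mechanism depends on it. Symmetry permits more. We may move several variables at once, provided that mechanism $i$ sees only a change of its output and the other mechanisms see no change.

**Definition 1 (removable node).** For a split subgroup $G$, node $i\in W$ is *removable from $W$ within $G$* if

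$$\mathfrak g_i\ \subseteq\ \mathfrak l_i+\Big(\operatorname{Lie}(G)\cap\bigcap_{j\in W\setminus i}\mathfrak l_j\Big).\tag{2}$$

When $G=\Gamma$, we say *removable from $W$*.

**Lemma 1 (full or null).** *Let $G$ be a split subgroup.*

*(A) The set $K_i\cap L_i^KG^K$ equals $K_i$ if $\operatorname{Lie}(K_i)\subseteq\operatorname{Lie}(L_i^K)+\operatorname{Lie}(G^K)$. Otherwise it is Haar-null in $K_i$.*

*(B) If $\mathfrak g_i\subseteq\mathfrak l_i+\operatorname{Lie}(G)$, there is a split subgroup $B\subseteq G$, with a Haar measure, such that $\int_Bk_i(\tau v,u)\,d\tau=1$ for every model and all $v,u$.*

For the query (1), let $A=\prod_{j\notin X\cup Y}\Gamma_j$. Start from $V\setminus X$ and delete nodes that are removable within $A$, one at a time, until none is removable. Call the result $D$. The order does not matter, because a removable node stays removable as the set shrinks.

**Lemma 2 (reduction rules).** *The following hold in every model.*

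*(A) Reweighting. $Q[W]$ is the product of $Q[S]$ over the districts $S$ of $W$, and it determines each factor.*

*(B) Augmentation. If $i$ is removable from $W$, then for a model-independent subgroup $B\subseteq L_{W\setminus i}$,*
$$Q[W\setminus i](v)=\int_BQ[W](\tau v)\,d\tau .$$

*(C) Pruning. The effect (1) is a model-independent integral of $Q[D]$.*

**Algorithm 1.**

1. Compute $D$.
2. For each district $C$ of $D$, set $W=V$ and repeat the following two steps until neither changes $W$:
   - replace $W$ by its district containing $C$;
   - delete one node of $W\setminus C$ that is removable from $W$, if there is one.
3. If some run ends with $W\ne C$, fail. Otherwise compute each $Q[C]$ by rules (A) and (B), multiply them, and apply rule (C).

A *symmetric hedge* is a pair $C\subsetneq F\subseteq V$ such that $C$ is a district of $D$, the set $F$ is connected, and no node of $F\setminus C$ is removable from $F$.

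**Theorem 1 (complete identification under symmetry).** *Under Assumption 1, the following are equivalent.*

1. *Algorithm 1 succeeds.*
2. *$p(y\mid\operatorname{do}(x))$ is identifiable at every $x$.*
3. *It is identifiable at some $x$.*
4. *There is no symmetric hedge.*

*The algorithm decides this with $O(n^3)$ tests of the form (2). It therefore runs in polynomial time when the Lie algebras are given by rational bases.*

If the only symmetries are missing arrows, removable means childless. Theorem 1 then becomes the completeness theorem for ID on these state spaces. In general, identifiability depends only on the subspaces $\mathfrak l_i$. Neither the Lie bracket nor the additional connected components of $L_i$ play any role.

**Why no other rule is needed.** Given a hedge, we construct one model confounded on $C$ and another confounded on $F$. They must have exactly the same observed density, while each mechanism respects its own group. The main step is the following algebraic lemma.

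Let $\mathcal P$ be the real functions on $\Gamma$ that are finite linear combinations of terms $e^{\mathrm i\xi(v^E)}f(v^K)$. Here the *frequency* $\xi$ is a linear form on $E$, and $f$ is a matrix coefficient of a finite-dimensional continuous unitary representation of $K$. Let $\mathsf M_j$ delete the terms with $\xi|_{E_j}\ne0$ and average the others over $K_j$. It preserves invariance under split subgroups. Call a factor $f_j$ *centered* if $\mathsf M_jf_j=0$.

**Lemma 3 (rewriting a product).** *Let $F\subseteq V$ and let $L_0$ be a split subgroup. For $j\in F\cup\{0\}$, let $f_j\in\mathcal P$ be $L_j$-invariant. Suppose $f_j$ is centered whenever $j$ is removable from $F$ within $L_0$. Then there is a finite expansion*

$$\prod_{j\in F\cup\{0\}}f_j=\sum_m\ \prod_{j\in F\cup\{0\}}g_{jm},$$

*where each $g_{jm}\in\mathcal P$ is $L_j$-invariant, and $g_{jm}$ is centered for every $j\in F$.*

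Centered factors can be added to mechanisms without changing their normalization. Thus Lemma 3 lets the non-removable nodes take part in the confounding at no observable cost.

## 4 Bounds on the Causal Function

We turn to the estimand of Akbar et al. (2026). The outcome is $Y=V_n$, the treatment is $X=(V_1,\dots,V_{n-1})$, and $L_n\subseteq\prod_{j<n}\Gamma_j$. Then $D=\{n\}$ and $p(y\mid\operatorname{do}(x))=Q[\{n\}](x,y)$.

For real $Y$, let $\mu(x,u)$ be the mean of its mechanism. Put $h_\star(x)=\mathbb E\mu(x,U)$ and $h_{\rm erm}(x)=\mathbb E[Y\mid X=x]$, assuming these means exist.

### 4.1 Exact deconfounding with data augmentation

**Theorem 2 (identification by DA).** *Suppose there is no symmetric hedge. For every $x$ there is a probability law $\nu_x$ on $L_n$, determined by the law of $X$ alone, such that*

$$\int\mathbb E[\psi(U)\mid X=\tau x]\,\nu_x(d\tau)=\mathbb E\psi(U)\tag{3}$$

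*for every integrable function $\psi$ of the latents feeding $Y$. This holds even if $k_n$ is not invariant. Consequently, if $|\mu(\tau x,u)-\mu(x,u)|\le\varepsilon$ for all $\tau\in L_n$ and all $u$, then*

$$\Big|\,h_\star(x)-\int h_{\rm erm}(\tau x)\,\nu_x(d\tau)\Big|\le\varepsilon .$$

An identifiable causal function is therefore always a test-time augmentation of the ordinary regression function. The $\varepsilon$-padding of Akbar et al. is valid for this augmentation in every graph.

### 4.2 Bounds without a confounding budget

**Commutative groups.** Call a model *regular* if, for each $j<n$,

$$\sup_{v,u}\int|k_j(gv,u)-k_j(v,u)|\,dv_j\longrightarrow0\qquad\text{as }g\to1\text{ in }\Gamma_j.$$

This holds, for example, when each treatment contains independent additive noise with a fixed density.

**Proposition 1 (vacuous bounds).** *Let $\Gamma$ be commutative and suppose there is a symmetric hedge. Fix a regular model, a number $\lambda\in(0,1)$, and any $L_n$-invariant outcome mechanism $q(x,y)$ that uses no latents. Some model with the same observed density has*

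$$p'(y\mid\operatorname{do}(x))=\lambda\,p(y\mid\operatorname{do}(x))+(1-\lambda)\,q(x,y)\qquad\text{for all }x,y.$$

For real $Y$, the sharp bounds on $\Pr(Y\le c\mid\operatorname{do}(x))$ are thus $0$ and $1$.

**Remark 1 (flips and rotations of vectors).** Let $\Gamma=E$. Suppose $k_n$ is also invariant under a compact group of linear maps of $x$ that preserve $L_n$. This extra knowledge does not change whether the effect is identifiable. If the group is finite, as with pixel flips and quarter-turns, the bounds above also remain vacuous. See §A.4.

**Non-commutative groups.** Commutativity cannot be dropped from Proposition 1. Consider a chain of orientations $V_1,\dots,V_{2t+2}\in SO(3)$, such as the links of a robot arm, followed by a real outcome. Its joints are $J_j=V_{j-1}^{-1}V_j$, with $V_0=1$. Assume:

- the first $2t$ orientations are unconfounded;
- $k_{2t+1}$ depends on $v$ only through the odd joints, and $k_{2t+2}$ only through the even joints;
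- the only observed parent of $Y$ is $V_{2t+2}$;
- one unrestricted latent feeds $V_{2t+1}$, $V_{2t+2}$ and $Y$.

The second condition is an instance of Assumption 1. The two groups are defined by $\tau_{j-1}=\tau_j$ for odd and for even $j\le 2t+2$ respectively, with $\tau_0=1$. Write $x$ for the value of $V_{2t+2}$, and define the observable function

$$\tilde p(y\mid x)=\int p(v_{2t+1},x,y\mid v_1,\dots,v_{2t})\,dv_1\cdots dv_{2t+1}.$$

**Theorem 3 (informative bounds from non-commutativity).** *In this family, $p(y\mid\operatorname{do}(x))$ is not identifiable. Nevertheless, for $t\ge4$, every model satisfies*

$$\big|\tilde p(y\mid x)-p(y\mid\operatorname{do}(x))\big|\le\kappa_t\,p(y\mid\operatorname{do}(x)),\qquad \kappa_t=\sum_{m\ge1}(2m+1)^{2-t}<\tfrac14\,3^{4-t}.$$

*Hence every interventional probability is confined to an interval of length at most $2\kappa_t$. With $SO(2)$ in place of $SO(3)$, the bounds are vacuous at every regular model.*

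With planar rotations, the two confounded joints can undo the odd and even exogenous joints separately. In three dimensions the interleaving prevents this. The final orientation is then almost randomized, whatever the confounder does.

## 5 Examples

**Cigarette demand.** Consider a stylized version of the application in Akbar et al. (2026). In logarithms, the variables are a tax factor $Z$, income $I$, a neighboring price $P_2$, the own price $P_1$ and demand $Y$. The arrows are $(Z,P_2)\to P_1$ and $(P_1,P_2,I)\to Y$. One latent confounds both prices with $Y$.

Homogeneity of demand puts $e_{P_1}+e_{P_2}+e_I$ in $L_Y$. Full pass-through of the tax puts $e_Z+e_{P_1}$ in $L_{P_1}$. With both symmetries, Algorithm 1 removes $P_1$ along $e_Z$, and then $P_2$ along $e_{P_1}+e_{P_2}+e_I$. It returns

$$p(y\mid\operatorname{do}(p_1,p_2,i))=\iint p(y,\,p_1+s,\,p_2+s\mid Z=z,\ I=i+s)\,dz\,ds .$$

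Two confounded prices are thus handled with one instrument, and without linearity or additive noise.

With homogeneity alone, the algorithm stops at $\{P_1,P_2,Y\}$. With pass-through alone, it stops at $\{P_2,Y\}$. By Proposition 1, either symmetry by itself leaves the bounds vacuous.

**Binary variables.** Connectedness of the state spaces is essential to completeness. Take bits $Z_i\to X_i$ for $i=1,2,3$, with one latent feeding $X_1,X_2,X_3,Y$. Let $Y$ depend on the six bits only through

$$S=(Z_1+X_3,\ Z_2+X_1,\ Z_3+X_2)\in\mathbb F_2^3/\langle(1,1,1)\rangle .$$

No $X_i$ can be removed, because flipping it while fixing the other five bits changes $S$.

However, each nontrivial character of $S$ involves some $Z_i$ but not the corresponding $X_i$. If $Z$ is uniform, that character has mean zero given $U$. So $S$ is uniform given $U$, and the effect is identified:

$$p(y\mid\operatorname{do}(s))=\tfrac12\sum_{(z,x):\,S=s}p(x,y\mid z).$$

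For $s=0$, these weights are the classical process without causal order of Baumeler et al. (2014). Theorem 1 shows that such formulas add no identifying power in our continuous setting.

## 6 Discussion

**Limitations.** The results concern population distributions with full support. Symmetries must hold conditionally on the latents. Apart from Remark 1, they must act by group multiplication, so sphere-valued and $SE(3)$-valued variables are not covered. Completeness is relative to non-additive models. Additive noise is a further assumption and can identify more, as in instrumental regression.

**Related work.** The factors $Q[W]$ and rule (A) are due to Tian & Pearl (2002). Hedges and parity counterexamples are due to Shpitser & Pearl (2006). Our use of small sign-correlated perturbations also follows Evans (2018). The new ingredients are the removal test (2) and Lemma 3.

Other extensions of ID use context-specific independence, where the decision problem is NP-hard (Tikka et al., 2019), or functional dependence (Chen & Darwiche, 2024). Single removal steps resemble special-regressor and control-function arguments (Lewbel, 2000; Imbens & Newey, 2009).

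Ilse et al. (2021) and Akbar et al. (2025) interpret DA as an intervention. Dance & Bloem-Reddy (2024) use cocycles for causal estimation. Rabel & Runge (2026) study symmetries of the data index set, which provide repetition in non-i.i.d. data. To our knowledge, no complete criterion was known for symmetries acting on the values of variables.

Proposition 1 uses the idea behind the non-testability of instruments with continuous treatments (Pearl, 1995; Gunsilius, 2021): a latent can make counterfactual inputs recognizable. Theorem 3 applies the mixing of interleaved products, established for finite groups by Gowers & Viola (2019). We prove the version needed here directly.

**Future work.** Theorem 3 treats one family. We have not characterized which non-commutative hedges give informative bounds, nor computed those bounds sharply.

**Conclusion.** For continuous symmetries of the kind considered here, reweighting and averaging over subgroups identify every effect that can be identified, and linear algebra decides which effects those are.

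## Appendix A: Proofs

**Technical preliminaries.** We use the Peter–Weyl theorem for a compact Lie group $K$ in the following form. Matrix coefficients span a dense subspace of $C(K)$. The functions $\sqrt{d_\rho}\,\rho_{ab}$, over inequivalent irreducible unitary representations $\rho$ of dimension $d_\rho$, form an orthonormal basis of $L^2(K)$. The orthogonal projection onto the coefficients of $\rho$ is

$$f\mapsto d_\rho\int\overline{\operatorname{tr}\rho(g)}\,f(\,\cdot\,g)\,dg.$$

We also use two standard facts about smooth actions of compact Lie groups. Their orbits are closed submanifolds, and a transitive action has a unique invariant probability measure.

### A.1 Proof of Theorem 1 (complete identification)

Lemma 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. A failing run ends at a symmetric hedge, so $4\Rightarrow1$. Computing $D$ takes $O(n^2)$ tests, as does each of the at most $n$ runs.

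For $3\Rightarrow4$, fix a hedge $(C,F)$ and any $x$. We (i) find a perturbation on $C$ that changes the effect, (ii) rewrite it as a perturbation on $F$, and (iii) realize both by models.

**A perturbation that changes the effect.** No node is removable from $D$ within $A$. Apply Lemma 3 to $D$, with $L_0=A$ and all $f_j=1$. It expresses the constant $1$ as a sum of products $g_0\prod_{j\in D}g_j$, centered at every $j\in D$.

Let $\mathsf M=\prod_{j\notin X}\mathsf M_j$, whose outputs depend only on $v_X$. Since $\mathsf M1=1$, one of these products satisfies $\mathsf M[g_0\prod_Dg_j](x)\ne0$. Being $A$-invariant, $g_0$ is a bounded function of $(v_X,v_Y)$.

Put $b_j=1+t_jg_j$ for $j\in D\setminus C$, and $b_j=1$ for all other $j\in V$. Consider

$$\Psi=\mathsf M\Big[g_0\prod_{j\in C}g_j\prod_{j\in D\setminus C}b_j\Big](x).$$

This is a polynomial in the $t_j$ whose coefficient of $\prod_jt_j$ is nonzero. We can therefore choose small $t_j$ such that $\Psi\ne0$ and every $b_j\ge\frac12$.

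**Rewriting on $F$.** Every node removable from $F$ lies in $C$. Lemma 3 with $L_0=\Gamma$, whose invariant functions are constant, gives

$$\prod_{j\in C}g_j\prod_{j\in F\setminus C}b_j=\sum_m\prod_{j\in F}g_{jm},\tag{4}$$

with each $g_{jm}$ centered and $L_j$-invariant.

**Reference densities.** Since $L_j^E\cap E_j=0$, there is a linear projection $r_j:E\to E_j$ that vanishes on $L_j^E$. Set $p_j(v)=\phi_j(r_jv^E)$, with $p_j=1$ if $E_j=0$.

Take $\phi_j$ to be a product of one-dimensional densities. Each is the average of the Fejér densities $(1-\cos as)/(\pi as^2)$ for $a=\delta$ and $a=\sqrt2\delta$. These two have no common zero. Hence $\phi_j$ is positive, bounded and continuous, and its Fourier transform is supported in $[-\sqrt2\delta,\sqrt2\delta]^{\dim E_j}$.

For any fixed finite set of frequencies, a small enough $\delta$ therefore gives

$$\int f\,p_j\,dv_j=\mathsf M_jf\tag{5}$$

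for all $f\in\mathcal P$ with frequencies in that set. Include zero, the frequencies of all $g_j$ and $g_{jm}$, and those of the product defining $\Psi$.

**Realizing a sum of products.** Let $S$ be connected. For $j\in S$ and finitely many $m$, let $h_{jm}\in\mathcal P$ be centered, be $L_j$-invariant and satisfy (5).

Choose a spanning tree of $S$. For each tree edge and each $m$, place an independent uniform sign in a latent that feeds both endpoints. Let $\sigma_{jm}$ be the product of the $m$-th signs on the edges at $j$. Define

$$k_j=p_j\Big(b_j+\eta^{1/|S|}\sum_m\sigma_{jm}h_{jm}\Big)\quad(j\in S),\qquad k_j=p_jb_j\quad(j\notin S).$$

These functions are $L_j$-invariant, and positive for small $\eta>0$. They integrate to one by (5), so they define a model.

Expand $\prod_{j\in W}k_j$. In a given term, let $S_m$ be the set of nodes that contribute $h_{jm}$. These sets are disjoint. The signs have mean zero if a tree edge has exactly one endpoint in some $S_m$. Thus a term survives only if each $S_m$ is empty or equals $S$. Consequently

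$$Q[W]=\prod_{j\in W}p_j\cdot\Big(\prod_{j\in W}b_j+\eta\,\mathbf 1_{\{S\subseteq W\}}\prod_{j\in W\setminus S}b_j\sum_m\prod_{j\in S}h_{jm}\Big).\tag{6}$$

**Comparing the models.** Model 1 uses $S=C$ and the single product $\prod_Cg_j$. Model 2 uses $S=F$ and the right side of (4). Both use the same small $\eta>0$. Model 0 uses $\eta=0$.

By (4) and (6), models 1 and 2 have the same observed density $Q[V]$.

Since $C$ is a maximal connected subset of $D$ and $F\supsetneq C$ is connected, we have $F\not\subseteq D$. By (6), models 2 and 0 have the same $Q[D]$. By Lemma 2(C), they have the same causal effect.

Finally, the mean of $g_0$ under $\operatorname{do}(x)$ differs between models 1 and 0 by

$$\eta\int g_0\prod_{j\in C}g_j\prod_{j\in D\setminus C}b_j\prod_{j\notin X}p_j\ dv_{V\setminus X}=\eta\Psi\ne0 .$$

Here we integrate in reverse causal order using (5), noting that $p_j$ does not depend on later variables. So models 1 and 2 have different effects at $x$. ∎

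### A.2 Proof of Theorem 2 (identification by DA)

We track a conditional mean of $\psi$ through the successful run for $C=\{n\}$. It suffices to treat $\psi\ge0$. For $W\ni n$, put

$$r_W(x)=\frac{\mathbb E\big[\psi(U)\prod_{j\in W\setminus n}k_j(x,U)\big]}{Q[W\setminus n](x)} .$$

The run begins with $r_V(x)=\mathbb E[\psi(U)\mid X=x]$ and ends with $r_{\{n\}}=\mathbb E\psi(U)$.

**District steps.** The discarded nodes share no latent with the district of $n$. Their factor cancels from the ratio, so $r_W$ is unchanged.

**Removal steps.** Let $B\subseteq L_{W\setminus i}\subseteq L_n$ be the subgroup used to remove $i$. Lemma 1(B) and Tonelli's theorem give

$$r_{W\setminus i}(x)=\int_Br_W(\tau x)\,\frac{Q[W\setminus n](\tau x)}{Q[W\setminus\{i,n\}](x)}\,d\tau .$$

Taking $\psi=1$ shows that the fraction is a probability density on $B$.

**The augmentation law.** Draw from these densities successively, starting with the last removal and updating $x$ to $\tau x$ after each draw. Let $\nu_x$ be the law of the composed transformation. Then (3) holds.

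The same district and removal steps compute every $Q[W\setminus n]$ from $Q[V\setminus n]$, the density of $X$. So $\nu_x$ depends only on the law of $X$, and $k_n$ was never used.

For the last claim, fix $x$ and take $\psi(u)=\mu(x,u)$. Then $h_{\rm erm}(\tau x)$ is within $\varepsilon$ of $\mathbb E[\psi(U)\mid X=\tau x]$. Integrate against $\nu_x$. ∎

### A.3 Proof of Theorem 3 (informative bounds)

We (i) exhibit a hedge, (ii) express $\tilde p$ through the density of an interleaved product, and (iii) bound the Fourier coefficients of that density.

**The hedge.** For $\xi\in\operatorname{Lie}(\Gamma)$, put $\xi_0=0$. Let $o(\xi)$ and $e(\xi)$ be the sums of $\xi_j-\xi_{j-1}$ over odd and even $j\le2t+2$, respectively. Then $o$ vanishes on $\mathfrak l_{2t+1}$, the map $e$ vanishes on $\mathfrak l_{2t+2}$, and $o+e=\xi_{2t+2}$ vanishes on $\mathfrak l_n$.

Hence $o$ vanishes on $\mathfrak l_{2t+1}+(\mathfrak l_{2t+2}\cap\mathfrak l_n)$. It does not vanish on $\mathfrak g_{2t+1}$, so $2t+1$ is not removable from $F=\{2t+1,2t+2,n\}$. The same argument with $e$ applies to $2t+2$.

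Thus $(\{n\},F)$ is a hedge for both $SO(3)$ and $SO(2)$. Theorem 1 gives non-identifiability, and Proposition 1 gives the claim for $SO(2)$.

**An interleaved product.** The conditional density in the definition of $\tilde p$ is $Q[F]$. Therefore

$$\tilde p(y\mid x)=\mathbb E\big[k_n(x,y,U)\,w(x,U)\big],\qquad w(x,u)=\int k_{2t+1}k_{2t+2}\,dv_1\cdots dv_{2t+1}.$$

It suffices to show $|w-1|\le\kappa_t$.

Fix $u$. The change of variables from orientations to joints preserves Haar measure. So $w(\cdot,u)$ is the continuous density of $J_1\cdots J_{2t+2}$ when the joints have joint density $k_{2t+1}k_{2t+2}$. Under this law, the odd joints are independent of the even joints. Within each family, the first $t$ joints are independent and Haar distributed.

**Fourier coefficients.** Let $\rho$ be irreducible of dimension $d$. Replace $J_{2t+2}$ by $J_{2t+2}x^{-1}$, which preserves the properties just stated. Expand the trace over indices $\mathbf i=(i_0,\dots,i_{2t+1})$, with $i_{2t+2}=i_0$:

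$$\mathbb E\operatorname{tr}\rho(J_1\cdots J_{2t+2})=\sum_{\mathbf i}a_{\mathbf i}b_{\mathbf i},$$

$$a_{\mathbf i}=\mathbb E\prod_{j\text{ odd}}\rho(J_j)_{i_{j-1}i_j},\qquad b_{\mathbf i}=\mathbb E\prod_{j\text{ even}}\rho(J_j)_{i_{j-1}i_j}.$$

Each index occurs exactly once in $a_{\mathbf i}$. As their indices vary, the products of its first $t$ factors, scaled by $d^{t/2}$, form an orthonormal family. Bessel's inequality gives

$$\sum_{\mathbf i}|a_{\mathbf i}|^2\le d^{-t}\sum_{r,s}\mathbb E|\rho(J_{2t+1})_{rs}|^2=d^{1-t}.$$

The same bound holds for $b$. By Cauchy–Schwarz, the expected trace has modulus at most $d^{1-t}$, uniformly in $x$.

**Summation.** The Peter–Weyl series of $w(x,u)$ is the sum over $\rho$ of $d_\rho$ times this expected trace. The trivial representation contributes $1$. The other irreducible representations of $SO(3)$ have dimensions $3,5,7,\dots$, one of each.

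For $t\ge4$ the series converges uniformly, so it equals $w$ everywhere, and $|w-1|\le\kappa_t$. Finally, $\kappa_t\le3^{4-t}\kappa_4$ and $\kappa_4=\pi^2/8-1<\frac14$. ∎

### A.4 Proof of Proposition 1 and Remark 1 (vacuous bounds)

We (i) extract a uniform phase from the fine digits of each treatment in the hedge, (ii) tie these phases to latents, and (iii) change the outcome's mechanism only where their sum takes a value that is never observed.

Let $(\{n\},F)$ be the hedge, and put $S=F\setminus n$.

**Characters.** There are continuous homomorphisms $\zeta_j:\Gamma\to\mathbb R/\mathbb Z$, for $j\in F$, such that

$$\zeta_j|_{L_j}=0,\qquad\sum_{j\in F}\zeta_j=0,\qquad\zeta_j|_{\Gamma_j}\ne0\quad(j\in S).$$

To obtain them, apply the linear duality of §A.7 separately to $E$ and to the Lie algebra of the torus $K$. On the torus all the subspaces are rational, so the linear forms can be chosen rational. A common integer multiple makes them characters that also vanish on the finitely many components of $L_j^K$. Add the two families. Each $j\in S$ fails (2) in at least one of the two parts, which gives the last condition.

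Since $\zeta_n=-\sum_S\zeta_j$, it does not depend on $y$.

**Uniform phases.** Fix $0<\delta<\lambda/(4n)$ and a large integer $N$. For $j\in S$, represent $N\zeta_j(V)$ in $[0,1)$. Let $G_j(\cdot\mid v_{<j},u)$ be its distribution function under $k_j$, and put

$$\Phi_j(v,u)=G_j\big(N\zeta_j(v)\mid v_{<j},u\big)\bmod1 .$$

The level sets of $N\zeta_j$ in $\Gamma_j$ are null. Hence $\Phi_j$ is exactly uniform under $k_j$, and it is continuous in $v$ by Scheffé's lemma. It is $L_j$-invariant because it equals

$$\int_{\Gamma_j}\mathbf 1\{N\zeta_j(gv)\le N\zeta_j(v)\}\,k_j(gv,u)\,dg\ \bmod 1.$$

Choose a one-parameter subgroup $\gamma_j$ of $\Gamma_j$ with $\zeta_j(\gamma_j(s))=s\bmod 1$. Multiply $V_j$ by $\gamma_j(T/N)$, where $T$ is independent and uniform on $[0,1]$. This makes $N\zeta_j(V)$ exactly uniform. By regularity, for large $N$ it changes the law by at most $\delta$ in total variation, uniformly in $(v_{<j},u)$. Thus $\Phi_j$ is everywhere within $\delta$ of $N\zeta_j$ on the circle.

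**The new model.** Orient a spanning tree of $F$. For each edge, place an independent uniform phase in a latent feeding both endpoints. Let $\theta_j$ be the sum of incoming minus outgoing phases at $j$. Then $(\theta_j)_{j\in S}$ are independent and uniform, and $\theta_n=-\sum_S\theta_j$.

Let $\beta$ be a continuous density on the circle supported in $[-\delta,\delta]$. Let $s$ be a continuous $[0,1]$-valued function on the circle, equal to $1$ on $[-2n\delta,2n\delta]$, with integral $\lambda$. Keep the mechanisms outside $F$, and set

$$k_j'=k_j\,\beta(\theta_j-\Phi_j)\quad(j\in S),\qquad k_n'=\chi k_n+(1-\chi)q,\qquad\chi=s\big(\theta_n-N\zeta_n(x)\big).$$

These functions are bounded, continuous in $v$ and invariant. They integrate to one because $\Phi_j$ is uniform under $k_j$ and $\chi$ does not depend on $y$.

Wherever $\prod_S\beta(\theta_j-\Phi_j)>0$, each $\theta_j$ with $j\in S$ is within $2\delta$ of $N\zeta_j$. Summing shows that $\chi=1$ there. Integrating out the independent phases gives $Q'[V]=Q[V]$.

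Since $\theta_n$ is uniform and independent of the original latents, $Q'[\{n\}]=\lambda Q[\{n\}]+(1-\lambda)q$. This proves the proposition.

**Remark 1.** Let $\mathcal G$ be the additional compact group, and take $q$ to be invariant under it. Replace $\chi$ by

$$\max_{g\in\mathcal G}s\big(\theta_n-N\zeta_n(gx)\big).$$

This is continuous and invariant under both groups. It still equals $1$ wherever the product of the $\beta$ factors is positive. The weight $\lambda$ becomes its mean $\lambda(x)$ over $\theta_n$. For finite $\mathcal G$ we have $\lambda(x)\le|\mathcal G|\lambda$, which can be made arbitrarily small.

For general $\mathcal G$, note that on $E$ the $\zeta_j$ are real linear forms, so $N$ may be any positive real. Take $s$ supported on an arc of length at most $\frac12$, and choose $N$ so that $N\zeta_n(\mathcal Gx)$ has diameter below $\frac12$. Then $\lambda(x)<1$.

Start from a model in which each $k_j$, for $j<n$, is a Gaussian density in $r_jv$, with $r_j$ as in §A.1. A large enough variance gives the total-variation estimate for this $N$. Taking $k_n$ and $q$ to be distinct positive densities in $y$ alone proves non-identifiability at $x$ whenever there is a hedge. Without a hedge, the effect is already identified. ∎

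### A.5 Proof of Lemma 1 (full or null)

**Compact part.** Since $K_i$ is normal in $K$, the set $P=L_i^KK_i$ is a compact subgroup. Since $L_i^K\cap K_i=\{1\}$, the map $g\mapsto L_i^Kg$ identifies $K_i$ with the connected manifold $L_i^K\backslash P$.

The group $B^K=G^K\cap P$ acts on this manifold from the right. The orbit of the base point corresponds to $K_i\cap L_i^KG^K$. It has full dimension exactly when $\operatorname{Lie}(L_i^K)+\operatorname{Lie}(B^K)=\operatorname{Lie}(P)$, which is equivalent to the inclusion in (A).

A full-dimensional orbit is open and closed, so it is the whole manifold. A lower-dimensional orbit is null. This proves (A).

In the transitive case, the normalized Haar measures of $B^K$ and $K_i$ both project to the $P$-invariant probability on $L_i^K\backslash P$.

**Vector part.** Under the hypothesis of (B), choose a linear map $T:E_i\to G^E$ with $Te-e\in L_i^E$ for all $e$. It is injective because $L_i^E\cap E_i=0$. Give $B^E=TE_i$ the image of Lebesgue measure.

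For $B=B^E\times B^K$, invariance under $L_i$ now gives

$$\int_Bk_i(\tau v,u)\,d\tau=\int_{\Gamma_i}k_i(gv,u)\,dg=1 .\qquad∎$$

### A.6 Proof of Lemma 2 (reduction rules)

**Part (A).** Distinct districts use disjoint sets of independent latents, which gives the factorization. Integrating out the variables of $W$ in reverse order yields each $Q[W_{\le i}]$. For a district $S$, we have $Q[W_{\le i}]=Q[S_{\le i}]\,Q[(W\setminus S)_{\le i}]$. Telescoping gives

$$Q[S]=\prod_{i\in S}\frac{Q[W_{\le i}]}{Q[W_{<i}]}.$$

**Part (B).** Apply Lemma 1(B) with $G=L_{W\setminus i}$. Along $B$, the factor $k_i$ integrates to one and the other factors are constant. Tonelli's theorem gives the identity.

**Part (C).** We show that, for every set $W$ met while computing $D$,

$$p(y\mid\operatorname{do}(x))=c\int_{A'\times A^K}Q[W](\tau v)\,d\tau,\qquad A'+(A^E\cap L_W^E)=A^E,$$

for a model-independent constant $c$ and subspace $A'\subseteq A^E$. Initially this is (1), with $A'=A^E$.

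Let $i$ be removable from $W$ within $A$. By the second equation, each vector of $A^E\cap L^E_{W\setminus i}$ is the sum of a vector of $A'\cap L^E_{W\setminus i}$ and a vector of $L_i^E$. Hence Lemma 1(B) applies with $G=(A'\times A^K)\cap L_{W\setminus i}$, and yields a subgroup $B$.

Write $A'=A''\oplus B^E$. By Tonelli's theorem and invariance of Haar measure on $A^K$, the integral is a constant multiple of

$$\int_{A''\times A^K}\int_BQ[W](\tau'\tau v)\,d\tau'\,d\tau=\int_{A''\times A^K}Q[W\setminus i](\tau v)\,d\tau .$$

Since $B^E\subseteq A^E\cap L^E_{W\setminus i}$, the second equation holds for $A''$ and $W\setminus i$. ∎

### A.7 Proof of Lemma 3 (rewriting a product)

We (i) shift frequencies in the vector part, (ii) localize near a diagonal in the compact part, and (iii) combine the two. We may work with complex functions and split each factor into real and imaginary parts at the end.

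Put $F_0=F\cup\{0\}$. Removability always means removability from $F$ within $L_0$. We first prove the following claim separately for $\Gamma=E$ and $\Gamma=K$, allowing trivial $\Gamma_j$.

> Any product $\prod_{F_0}f_j$ of invariant factors is a finite sum of products of invariant factors that are centered at every non-removable node, and at every node where $f_j$ was centered.

**Vector part.** A *relation* is a tuple of linear forms $(\zeta_j)_{j\in F_0}$ with $\zeta_j\in L_j^\perp$ and $\sum_j\zeta_j=0$. Call it *active at $j$* if $\zeta_j|_{E_j}\ne0$. We have

$$\Big(L_j+\bigcap_{l\in F_0\setminus j}L_l\Big)^{\perp}=L_j^\perp\cap\sum_{l\in F_0\setminus j}L_l^\perp .$$

So $j$ is non-removable exactly when some relation is active at $j$. A real vector space is not a finite union of proper subspaces. Hence one relation $\zeta$ is active at precisely the non-removable nodes.

An $L_j$-invariant trigonometric polynomial has all its frequencies in $L_j^\perp$. By multilinearity, take $f_j=e^{\mathrm i\xi_j}$ with $\xi_j\in L_j^\perp$. For every real $t$,

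$$\prod_{j\in F_0}e^{\mathrm i\xi_j}=\prod_{j\in F_0}e^{\mathrm i(\xi_j+t\zeta_j)} .$$

At removable nodes, the restriction of the frequency to $E_j$ is unchanged. At the other nodes of $F$, it is nonzero for all but finitely many $t$. This proves the claim for $E$.

**Compact part: the diagonal.** Let $H$ be the set of removable nodes. Define

$$\Omega=\prod_{j\in F_0}L_j\backslash K,\qquad\iota(v)=(L_jv)_{j\in F_0},\qquad\Sigma=\iota(K).$$

For $j\in F$, let $K_j$ act on the $j$-th factor of $\Omega$ by right multiplication. These actions commute. Averaging over the $j$-th action extends $\mathsf M_j$, acting on the $j$-th factor, to $C(\Omega)$.

Replace the $j$-th coordinate of $\iota(v)$ by $L_jvg$, with $g\in K_j$. The new point lies in $\Sigma$ exactly when

$$vgv^{-1}\in K_j\cap L_j\,(L_0\cap L_{F\setminus j}).$$

By Lemma 1(A), this holds for all $g$ if $j\in H$, and only for a null set of $g$ otherwise.

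Thus $\Sigma$ is invariant under the actions indexed by $H$. For $j\in F\setminus H$, every section of $\Sigma$ in direction $j$ is empty or a translate of one of these null sets. By Fubini's theorem, for every nonempty $S\subseteq F\setminus H$ and every $\omega\in\Omega$,

$$\Big\{g\in\prod_{j\in S}K_j:\ \omega g\in\Sigma\Big\}\quad\text{is null.}\tag{7}$$

**Compact part: approximate centering.** Choose a metric on $\Omega$ invariant under all these actions. Put $\beta_N=(1-N\operatorname{dist}(\cdot,\Sigma))_+$ and $f=\bigotimes_{F_0}f_j$, and define

$$f^{(N)}=\prod_{j\in F\setminus H}(1-\mathsf M_j)\,(\beta_Nf).$$

This function is killed by $\mathsf M_j$ for $j\in F\setminus H$. It is also killed by $\mathsf M_j$ when $j\in H$ and $f_j$ is centered, because $\beta_N$ is invariant under that action.

Expand the product of operators. The identity term equals $f$ on $\Sigma$. Since $\beta_N\to\mathbf 1_\Sigma$, every other term tends to zero pointwise and boundedly, by (7). Therefore

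$$f^{(N)}\circ\iota\longrightarrow\prod_{j\in F_0}f_j\qquad\text{in }L^2(K).$$

By the Peter–Weyl and Stone–Weierstrass theorems, each $f^{(N)}$ is a uniform limit of finite sums of tensors of invariant functions in $\mathcal P$. Applying the required operators $1-\mathsf M_j$ centers these approximations and fixes $f^{(N)}$.

Let $\mathcal S\subseteq\mathcal P$ be the span of the products allowed in the claim. We have shown that $\prod_{F_0}f_j$ lies in the $L^2$-closure of $\mathcal S$.

**Compact part: exactness.** The space $\mathcal S$ is stable under right translation, and the translates of any one of its elements span a finite-dimensional space. Each Peter–Weyl projection is an integral of right translations, so it maps $\mathcal S$ into $\mathcal S$.

The product $\prod_{F_0}f_j$ belongs to $\mathcal P$, so some finite sum $\Pi$ of these projections fixes it. It therefore lies in the closure of $\Pi\mathcal S$. That space is finite-dimensional, hence closed, and is contained in $\mathcal S$. This proves the claim for $K$.

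**Combining the parts.** Since $L_j$ is split, $f_j$ is a finite sum of products $f_j^Ef_j^K$ of invariant functions. Write $\mathsf M_j=\mathsf M_j^E\mathsf M_j^K$. If $f_j$ is centered, then

$$f_j=(1-\mathsf M_j^E)f_j+\mathsf M_j^E(1-\mathsf M_j^K)f_j,$$

so one of the two factors in each term can be taken centered.

Expand $\prod_{F_0}f_j$ accordingly, and apply the claim to the vector and compact factors separately. A removable node keeps its centered factor. A non-removable node fails (2) in at least one part, and acquires a centered factor there. Every node of $F$ is therefore centered in every resulting product. ∎
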